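# A relaxation of the two-dimensional Knapsack Problem with worst-case ratio 4/9

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-dimensional Knapsack Problem (2KP) asks for a most profitable subset of given rectangles that fits, without rotation, into a larger rectangle. Caprara and Monaci proved that the upper bound given by the area constraint alone has worst-case ratio 1/3, and asked whether dual feasible functions can do better. We add two constraints derived from such functions and prove that the resulting three-constraint 0–1 relaxation has worst-case ratio exactly 4/9. We also show that no single instance-independent constraint of this kind gives more than 1/3, and that no family of them gives more than 1/2.

*Keywords:* Two-dimensional Knapsack; Upper bound; Dual feasible function; Worst-case performance

## 1. Introduction

An instance of the *two-dimensional Knapsack Problem* (2KP) is a set $N$ of rectangular *items* together with a rectangular *knapsack*, which we scale to the unit square. Item $j$ has *width* $w_j\in(0,1]$, *height* $h_j\in(0,1]$ and *profit* $p_j>0$. A set of items is *feasible* if it can be packed into the knapsack orthogonally, without overlap and without rotation. The goal is a feasible set of maximum profit.

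Exact algorithms for 2KP rely on relaxations that ignore the positions of the items; see [1,4] and the survey [8]. The simplest one only requires the selected items to have total area at most 1. Caprara and Monaci [1] proved that the optimum is at least 1/3 of the resulting bound $U_{\mathrm{KP}}$, and that this ratio is tight.

Stronger relaxations come from *dual feasible functions*, namely functions $f:[0,1]\to[0,1]$ such that $\sum_i \xi_i\le1$ implies $\sum_i f(\xi_i)\le 1$. Fekete and Schepers [3] showed that, for any two such functions $f$ and $g$, the incidence vector $x$ of a feasible set satisfies

$$\sum_{j\in N} f(w_j)\,g(h_j)\,x_j\le 1. \tag{1}$$

The separation of inequalities of this type is studied in [2]. Their effect on the worst-case ratio was raised as an open problem in [1]. We are not aware of a ratio better than 1/3 for any relaxation of 2KP built from them.

Approximation algorithms have advanced further. The factor $3+\varepsilon$ of [1] was reduced to $2+\varepsilon$ by Jansen and Zhang [10], to $17/9+\varepsilon$ by Gálvez et al. [6], and to $13/7+\varepsilon$ by Kar et al. [11]. Multiplying the output of such an algorithm by its factor gives an upper bound, but does not tell how tight the constraints (1) are. This paper concerns the latter question, and does not improve the approximation factor.

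In Section 2, we add to the area constraint two classical inequalities of the form (1). In Section 3, we prove that the worst-case ratio of the resulting 0–1 problem is exactly 4/9. Section 4 shows that a single fixed inequality (1) cannot improve on 1/3, and that all inequalities (1) together cannot go beyond 1/2. The problem in [1] was phrased for a single inequality chosen according to the instance. We use three fixed inequalities instead, and the single-inequality version remains open.

## 2. A three-constraint relaxation

Call item $j$ *wide* if $w_j>1/2$, *tall* if $h_j>1/2$, *big* if it is both, and *small* if it is neither. We consider the problem

$$\max \sum_{j\in N}p_jx_j, \tag{2}$$

$$\sum_{j\in N}w_jh_jx_j\le1, \tag{3}$$

$$\sum_{j\text{ wide}}h_jx_j\le1, \tag{4}$$

$$\sum_{j\text{ tall}}w_jx_j\le1, \tag{5}$$

$$x_j\in\{0,1\}\quad(j\in N). \tag{6}$$

Constraints (4) and (5) are standard (see e.g. [3,12]). They are the cases of (1) in which one function is the identity and the other is the indicator of $(1/2,1]$. Having three knapsack constraints, problem (2)–(6) can be solved in pseudopolynomial time and has a polynomial time approximation scheme [5].

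For an instance $I$, let $U_3(I)$ be the value of (2)–(6) and $OPT(I)$ the 2KP optimum. The *worst-case ratio* of an upper bound $U$ is $r(U):=\inf_I OPT(I)/U(I)$.

We write $a_j:=w_jh_j$, and $a(X)$, $w(X)$, $h(X)$, $p(X)$ for sums over a set $X$. We abbreviate $X\cup\{j\}$ to $X+j$, $X\setminus\{j\}$ to $X-j$, and $\max(0,\xi)$ to $\xi^+$. For a small item $j$, let $u_j:=1/2-w_j\ge0$ and $v_j:=1/2-h_j\ge0$. Then

$$a_j\ge \tfrac14-\tfrac12(u_j+v_j). \tag{7}$$

In a set $A$ of wide items, the *room* of item $j$ is $1-w_j$; in a set of tall items it is $1-h_j$. We denote by $A_{<\rho}$ the items of $A$ with room less than $\rho$, and define $A_{\le\rho}$, $A_{>\rho}$, $A_{\ge\rho}$ likewise. If $A$ consists of wide items and $0\le\rho\le1/2$, then

$$a(A)\ge \tfrac12h(A)+\left(\tfrac12-\rho\right)h(A_{<\rho}). \tag{8}$$

Inequality (8) and the next two lemmas remain true when widths and heights are exchanged, and we use them in both forms. The first lemma is a consequence of Steinberg's theorem [13].

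**Lemma 1** (Jansen and Zhang [10]; see [7, Corollary 1]). *A set of items of total area at most $1/2$ that contains no wide item, except possibly one big item, is feasible.*

Note that a set of area at most $1/2$ never contains two big items.

**Lemma 2.** *Let $A$ be a set of wide items with $h(A)\le1$, and let $i,j,k$ be distinct small items.*

(i) *$A+j$ is feasible if and only if $h(A_{<w_j})\le1-h_j$.*

(ii) *If $A+i$ is feasible and $A+i+j$ is not, then $h(A)>1-h_j$ and $h(A_{<w_j})>v_i+v_j$.*

(iii) *If $h(A)\le1/2$, then $A+i+j$ is feasible. If moreover $A+i+j+k$ is infeasible, then $w_i+w_j+w_k>1$ and $h(A_{<w_j})>v_i+v_j$.*

**Proof.** Stack $A$ from the bottom left corner by nonincreasing width. The stack does not overlap the region $[1-\rho,1]\times[y,1]$ whenever $h(A_{<\rho})\le y$.

(i) Under the stated condition, $j$ fits in the top right corner. The condition is necessary because no two items of $A_{<w_j}+j$ fit side by side.

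(ii) By (i), item $i$ fits in the top right corner. If $h(A)\le1-h_j$, then $j$ fits in the top left corner. If $h(A_{<w_j})\le v_i+v_j=1-h_i-h_j$, then $j$ fits against the right edge, just below $i$.

(iii) The upper half of the knapsack is empty. It holds $i$ and $j$, and also $k$ if the three widths sum to at most 1. If $h(A_{<w_j})\le v_i+v_j$, place $i$ and $j$ along the right edge as in (ii), and $k$ in the top left corner. □

**Lemma 3.** *Suppose that a set of objects, each of size at most $c$, cannot be split into two parts of size at most $c$. Then its total size exceeds $3c/2$. If the total size is at most $2c$, the set can be split into three parts of size at most $c$, any two of which have total size greater than $c$.*

**Proof.** Start from singletons and merge two parts as long as some pair has total size at most $c$. At least three parts remain, and any two have total size greater than $c$. Hence the total exceeds $3c/2$, and it exceeds $2c$ if four or more parts remain. □

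## 3. Worst-case analysis

We argue by contradiction. In Sections 3.1–3.3, profits are scaled so that $OPT(I)=1$, and $S$ is a set satisfying (3)–(5) with

$$p(S)>9/4.$$

Let $W$, $T$ and $R$ be the sets of wide, tall and small items of $S$. By (4) and (5), both $W$ and $T$ are feasible. Let $V:=\{j\in R:p_j>1/4\}$. Any four small items form a feasible set, so $|V|\le3$.

As in [7,9,10], we begin by putting wide and tall items into different knapsacks and sharing the small items by area. Only the items of $V$ can obstruct this plan. We reduce the obstruction to a single item, which we then handle with packings that mix wide and tall items.

### 3.1. Separating wide and tall items

**Lemma 4.** (i) *If $P\subseteq S$ is feasible and contains $W\setminus T$ or $T\setminus W$, then $a(P)<1/2$.*

(ii) *There is no partition $(P,Q)$ of $W\cup T\cup V$ into feasible sets with $P\supseteq W\setminus T$ and $Q\supseteq T\setminus W$.*

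**Proof.** (i) Otherwise $S\setminus P$ is feasible by Lemma 1, and $p(S)\le2$.

(ii) Given such a partition, we have $a(P)<1/2$ by (i). Let $P'$ be maximal subject to $P\subseteq P'\subseteq S\setminus Q$ and $a(P')\le1/2$. By Lemma 1, $P'$ is feasible. If $P'=S\setminus Q$, then $p(S)\le2$. Otherwise take $j\in S\setminus(P'\cup Q)\subseteq R\setminus V$. The set $S\setminus(P'+j)$ has area less than $1/2$ and is feasible by Lemma 1. Hence $p(S)\le2+p_j\le9/4$. □

**Lemma 5.** *$S$ contains no big item.*

**Proof.** Suppose that $b\in S$ is big, and let $A:=W-b$ and $B:=T-b$. Then $h(A)<1/2$ and $w(B)<1/2$, so $b$ is the only big item. By Lemma 2(iii), each of $A$ and $B$ is feasible together with any two small items. Lemma 4(ii), applied to $(W,B\cup V)$, gives $|V|=3$, say $V=\{1,2,3\}$.

Applied to $(W+3,\,B+1+2)$, it shows that $W+3$ is infeasible. By Lemma 2(i), $h(W_{<w_3})>1/2$. Hence $b\in W_{<w_3}$, that is, $w_b>1/2+u_3$. Symmetrically $h_b>1/2+v_3$, and so $a_b>1/4+(u_3+v_3)/2$.

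Applied to $(A\cup V,\,T)$, it shows that $A\cup V$ is infeasible. Lemma 2(iii) gives $a(A)\ge h(A)/2>(v_1+v_2)/2$. Symmetrically $a(B)>(u_1+u_2)/2$. Adding these three bounds and (7) for $j=1,2,3$, we get $a(S)>1$. □

Thus $W$, $T$ and $R$ partition $S$. By Lemmas 1 and 4(i), for every $X\subseteq R$,

$$W\cup X\text{ is feasible}\iff a(W\cup X)<1/2, \tag{9}$$

$$W\cup X\text{ is infeasible}\implies S\setminus(W\cup X)\text{ is feasible}. \tag{10}$$

The same holds with $T$ in place of $W$. Exchanging the axes if necessary, we assume $a(W)\le a(T)$. Then (9) gives

$$T\cup X\text{ is feasible}\implies W\cup X\text{ is feasible}. \tag{11}$$

### 3.2. Reduction to a single item

Let $V_T$ be the set of items $j\in V$ for which $T+j$ is infeasible.

**Lemma 6.** *$W\cup V_T$ is infeasible.*

**Proof.** Suppose that it is feasible. By this assumption and (11), $W+j$ is feasible for every $j\in V$. By Lemma 4(ii), $T\cup(V\setminus V_T)$ is infeasible, so $V\setminus V_T$ contains two items, say 2 and 3. Since $W+2$ and $T+3$ are feasible, the same lemma forces a third item, so $V=\{1,2,3\}$. It also shows that

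$$W+1+2,\qquad W+1+3,\qquad T+2+3$$

are infeasible. By (11), so is $T+1+2$.

Let $\bar v:=\max(v_1,v_2,v_3)$, $v:=v_1+v_2+v_3-\bar v$ and $u:=u_2+u_3$. Any two of $v_1,v_2,v_3$ sum to at least $v$. Lemma 2(ii), applied to the four infeasible sets, gives

$$h(W)>\tfrac12+\bar v,\qquad w(T)>\tfrac12+u_j\quad(j=1,2,3),$$

$$h(W_{<w_j})>v,\qquad w(T_{<h_j})>u\quad(j=2,3).$$

We have $v<1/2$. Otherwise $v\ge h_2$, and (8) yields $a(W)>(1-h_2)/2+u_2h_2=1/2-a_2$, contradicting (9) for $W+2$. The same argument for $T+2$ gives $u<1/2$.

Since $\max(u_2,u_3)\ge u/2$ and $\max(v_2,v_3)\ge v/2$, inequalities (8) and (7) give

$$a(W)>\tfrac14+\tfrac12\bar v+\tfrac12uv,\qquad a(T)>\tfrac14+\tfrac12u_1+\tfrac12uv,$$

$$a(V)\ge\tfrac34-\tfrac12(u_1+u)-\tfrac12(\bar v+v).$$

Therefore $a(S)>1+(\tfrac12-u)(\tfrac12-v)>1$, a contradiction. □

**Lemma 7.** *There is a small item $z\in S$ such that $W+z$ and $T+z$ are both infeasible.*

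**Proof.** Let $Z\subseteq V_T$ be minimal such that $W\cup Z$ is infeasible. We must exclude $\ell:=|Z|\in\{2,3\}$. Name the items of $Z$ as $1,\dots,\ell$ by nondecreasing width, and set $u_3:=0$ if $\ell=2$. Thus $u_1\ge u_2\ge u_3$. Applying (10) to $T+1$ and to $W\cup Z$, we get

$$p(T)+p_1>5/4,\qquad p(W\cup Z)>5/4. \tag{12}$$

Let $c:=1/2+u_2$. Any subset of $T$ of width at most $c$ fits beside a column formed by items 1 and 2. If $T$ could be split into two such subsets, we would have $p(T)+2p_1+2p_2\le2$, contradicting (12) and $p_1,p_2>1/4$. By Lemma 3,

$$w(T)>\tfrac34+\tfrac32u_2, \tag{13}$$

and $T$ splits into three parts, any two of which have total width above $1/2$, and hence total area above $1/4$.

Suppose that $\ell=3$ and $h(W)>1/2$. Then $a(W)>1/4$, so each of the three parts together with $Z$ has area less than $1/2$ and is feasible. This gives $p(T)+3p(Z)\le3$, whereas (12) gives $p(T)+3p(Z)>13/4$. Therefore $\ell=2$, or $\ell=3$ and $h(W)\le1/2$.

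Let $K:=W_{<w_1}$ and $\kappa:=h(K)$. We use Lemma 2(ii) if $\ell=2$ and Lemma 2(iii) if $\ell=3$, with $i=2$ and $j=1$. For $A=W\setminus K$, it shows that $(W\setminus K)\cup Z$ is feasible, so $p(K)>1/4$ by (12). For $A=W$, it gives

- $h(W)>1/2+v_1$ if $\ell=2$;
- $h(W)>v_1+v_2$ and $u_1+u_2+u_3<1/2$ if $\ell=3$.

In both cases $u_1+u_3<1/2$, and (7) and (8) yield

$$a(W\cup Z)>\tfrac34+u_1\kappa-\tfrac12(u_1+u_2+u_3)-\tfrac12v_\ell .$$

As $T+\ell$ is infeasible, Lemma 2(i) and (8) give $a(T)\ge w(T)/2+v_\ell/2$. From $a(S)\le1$ we obtain

$$w(T)+2u_1\kappa<\tfrac12+u_1+u_2+u_3. \tag{14}$$

If $\kappa>1/4$, then (14) implies $w(T)<3/4+u_2+u_3/2$, contradicting (13). Hence $\kappa\le1/4$. It follows that $w(T_{<\kappa})\le1/2$, since otherwise (8) and (13) give $a(T)>3/8+1/8$, contradicting (9).

Let $T'$ be maximal subject to $T_{<\kappa}\subseteq T'\subseteq T$ and $w(T')\le c$, and let $T'':=T\setminus T'$. We claim that $w(T'')\le1/2+u_1$. Otherwise $w(T')<2u_2$ by (14), and $T''$ contains at least two items, each wider than $c-w(T')$. Then $w(T)>2c-w(T')>1$, violating (5).

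Thus $T''+1$ fits in a row of height at most $1-\kappa$, and $K$ can be stacked above it. The set $T'+1+2$ is feasible as well. Hence $p(T)+2p_1+p_2+p(K)\le2$. This contradicts (12), because $p_1$, $p_2$ and $p(K)$ all exceed $1/4$. □

### 3.3. Mixing wide and tall items

Fix $z$ as in Lemma 7. We no longer use $a(W)\le a(T)$, so the roles of $W$ and $T$ are symmetric.

Define the *size* $s_j$ to be $h_j$ for $j\in W$ and $w_j$ for $j\in T$, and let $r_j$ be the room of $j$. Then $s_j\le1/2$, $r_j<1/2$ and $a_j=s_j(1-r_j)$. Put

$$C:=1-h_z,\qquad \sigma:=s(W)-C,\qquad C':=1-w_z,\qquad\sigma':=s(T)-C'.$$

We have $C,C'\ge1/2$ and, by Lemma 2(i), $0<\sigma,\sigma'\le1/2$. The inequality $a(W)+a(T)+a_z\le1$ is equivalent to

$$\sum_{j\in W\cup T}s_jr_j\ge CC'+\sigma+\sigma'. \tag{15}$$

Since $(C-\tfrac12)(C'-\tfrac12)\ge0$, it also implies

$$0\le G:=\sum_{j\in W\cup T}s_j\left(\tfrac12-r_j\right)\le\tfrac14-\tfrac12(\sigma+\sigma'). \tag{16}$$

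Call $A\subseteq W$ *short* if $s(A)\le C$, and $B\subseteq T$ *short* if $s(B)\le C'$. Two short sets $A\subseteq W$ and $B\subseteq T$ are *compatible* if all items of $A$ have room at least $s(B)$, or all items of $B$ have room at least $s(A)$. In that case $(A\cup B)+z$ is feasible. Indeed, under the first condition we place $B$ in a row at the left and stack $A$ and $z$ to its right; the second condition is symmetric. Every short set is compatible with the empty set.

Let $\mu(A):=p(A)/p(W)$ for $A\subseteq W$, and $\mu(B):=p(B)/p(T)$ for $B\subseteq T$.

**Lemma 8.** *The following statements hold, as do the symmetric ones.*

(i) *If $A$ and $B$ are compatible, then $\mu(A)+\mu(B)<3/4$.*

(ii) *If $A\subseteq W$ and $s(A)\ge\sigma$, then $\mu(A)>1/4$.*

(iii) *Let $(B_1,B_2)$ be a partition of $T$ into short sets. Then $W$ is not the union of four (possibly empty) sets, two compatible with $B_1$ and two with $B_2$.*

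**Proof.** Let $e:=p(R-z)$. By (10), $p(W)\le1-e$ and $p(T)\le1-e$. If a compatible pair had $\mu(A)+\mu(B)\ge3/4$, then

$$p(S)\le1+e+p(W\setminus A)+p(T\setminus B)\le1+e+\tfrac54(1-e)\le\tfrac94 .$$

This proves (i). For (ii), apply (i) to $W\setminus A$ and the empty set. In (iii), the values $\mu(A)+\mu(B)$ of the four pairs would sum to at least 3, contradicting (i). □

**Lemma 9.** *Each of $W$ and $T$ can be split into two short sets.*

**Proof.** Suppose that $W$ cannot. By Lemma 3, $\sigma>C/2\ge1/4$, and $W$ splits into short sets $A_1,A_2,A_3$, each of size less than $\sigma$. By (16),

$$\sigma'<\tfrac14,\qquad G<\tfrac12\left(\tfrac12-\sigma\right),\qquad G<\tfrac18-\tfrac12\sigma'. \tag{17}$$

Let $\rho\in[\sigma,1/2]$ be the smallest number with $s(T_{\le\rho})\ge\sigma'$. If $\rho>\sigma$, then $s(T_{\ge\rho})>C'$. If $\rho=\sigma$, then $T_{<\rho}$ is short, by the second inequality in (17). In both cases $s(T_{\ge\rho})\ge\sigma'$.

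An inclusion-minimal subset of $T_{\ge\rho}$ of size at least $\sigma'$ is a single item or has size less than $2\sigma'$. Hence it is short, and so is its complement in $T$. We may therefore choose a partition $(B_1,B_2)$ of $T$ into short sets with $B_1\subseteq T_{\ge\rho}$ and with $t:=s(B_2)$ minimum. Then

$$s(T_{\le\rho})\ge t, \tag{18}$$

because either $T_{\le\rho}$ is not short, or $(T_{>\rho},T_{\le\rho})$ is one of the partitions considered.

Every subset of $W$ of size at most $\rho$ is compatible with $B_1$, and every short subset of $W_{\ge t}$ is compatible with $B_2$. If $s(W_{<t})<\sigma$, the sets $W_{<t}$, $A_1$, $A_2\cap W_{\ge t}$ and $A_3\cap W_{\ge t}$ violate Lemma 8(iii). Hence $W_{\ge t}$ is short. By Lemma 8(iii) again, $W_{<t}$ cannot be split into two sets of size at most $\rho$. Its items have size less than $\sigma\le\rho$, so Lemma 3 gives

$$s(W_{<t})>\tfrac32\rho. \tag{19}$$

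Let $\gamma:=(1/2-t)^+$. Writing $[\cdot]$ for the indicator of a condition, each $j\in W$ satisfies

$$\tfrac12-r_j\ge\gamma\,[r_j<t]+(u_z-\gamma)^+[r_j<w_z].$$

Moreover $s(W_{<w_z})>1/2$ by Lemma 2(i). With (18) and (19), this gives $G\ge\varphi(\rho)$, where

$$\varphi(\xi):=t\left(\tfrac12-\xi\right)+\tfrac32\gamma\xi+\tfrac12(u_z-\gamma)^+ .$$

As $\sigma>1/4$ and $t+\gamma\ge1/2$, we have $\varphi(\sigma)\ge(t+\gamma)(\tfrac12-\sigma)>G$ by (17). Hence $\rho>\sigma$, and so $s(T_{\ge\rho})>C'$. One of $B_1,B_2$ therefore meets $T_{\ge\rho}$ in a set of size greater than $C'/2>\sigma'$. This set is an admissible choice for $B_1$, whence $t<C'/2+\sigma'=1/4+u_z/2+\sigma'$. Consequently

$$\varphi\left(\tfrac12\right)\ge\tfrac34\gamma+\tfrac14(u_z-\gamma)=\tfrac12\gamma+\tfrac14u_z>\tfrac18-\tfrac12\sigma'>G.$$

Since $\varphi$ is affine and $\rho\in[\sigma,1/2]$, we get $\varphi(\rho)>G$, a contradiction. □

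The last step shows that Lemma 8 forces the rooms to be too small for (15).

**Lemma 10.** *$\sum_{j\in W\cup T}s_jr_j<CC'+\sigma+\sigma'$.*

**Proof.** Let $(A_1,A_2)$ be a partition of $W$ into short sets. Define

$$m:=\min\{s(A):A\subseteq W,\ \mu(A)\ge\tfrac12\},\qquad d:=C-m,\qquad t:=s(W_{<\sigma'}).$$

Let $\lambda<1/2$ be the largest room with $\mu(W_{\ge\lambda})\ge1/2$. Define $m',d',t',\lambda'$ symmetrically for $T$; in particular $t'=s(T_{<\sigma})$. By Lemma 9, $d,d'\ge0$. Let $M'\subseteq T$ attain $m'$, and note that $M'$ is short. We claim that

$$s(W_{\le\lambda})\ge m,\qquad s(W_{\ge m'})<2\sigma,\qquad \lambda<d'+\sigma'+t'. \tag{20}$$

The first inequality holds because $\mu(W_{\le\lambda})>1/2$.

For the second, each set $A_i\cap W_{\ge m'}$ is compatible with $M'$. By Lemma 8(i) its $\mu$-value is less than $1/4$, and by Lemma 8(ii) its size is less than $\sigma$.

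For the third, let $B_1:=M'\cap T_{\ge\sigma}$ and $B_2:=T\setminus B_1$. Then $\sigma'\le s(B_2)\le d'+\sigma'+t'$, and $\mu(B_2)>1/4$ by Lemma 8(ii). Suppose that $s(B_2)\le\lambda$. Then $B_2$ is short and compatible with every short subset of $W_{\ge\lambda}$. By Lemma 8(i), $W_{\ge\lambda}$ is not short. Hence $s(W_{<\lambda})<\sigma$, and $W_{<\lambda}$ is compatible with $B_1$. The sets $\emptyset$, $W_{<\lambda}$, $A_1\cap W_{\ge\lambda}$ and $A_2\cap W_{\ge\lambda}$ now violate Lemma 8(iii). This proves (20).

Let $\rho:=\min(\lambda,m')$, $\theta:=\min(1/2,m')$ and $\alpha:=(\rho-\sigma')^+$. Each $j\in W$ satisfies

$$r_j\le\theta-(\theta-\rho)[r_j\le\lambda]-\alpha\,[r_j<\sigma']+\left(\tfrac12-\theta\right)[r_j\ge m'].$$

Indeed, the right-hand side equals $1/2$ if $r_j\ge m'$, and $\theta$ if $\lambda<r_j<m'$. In the remaining case $r_j\le\rho$, and the right-hand side equals $\rho$, or $\min(\rho,\sigma')$ when $r_j<\sigma'$.

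Multiply by $s_j$ and sum over $W$. Using $s(W)=m+d+\sigma$ and (20), we get

$$\sum_{j\in W}s_jr_j\le\rho m+\theta d-\alpha t+\theta\sigma+\left(\tfrac12-\theta\right)s(W_{\ge m'}).$$

The last two terms sum to less than $(1-\rho)\sigma$. If $\theta<1/2$, this follows from (20) and $\rho\le\theta$; if $\theta=1/2$, it follows from $\rho<1/2$. With $\rho':=\min(\lambda',m)$ and $\alpha':=(\rho'-\sigma)^+$, we thus have

$$\sum_{j\in W}s_jr_j<\rho m+m'd-\alpha t+(1-\rho)\sigma, \tag{21}$$

and symmetrically

$$\sum_{j\in T}s_jr_j<\rho'm'+md'-\alpha't'+(1-\rho')\sigma'. \tag{22}$$

Nonnegative numbers with $x\le x_0+\delta$ and $y\le y_0+\eta$ satisfy $xy\le x_0y_0+\eta x+\delta y$. This is clear if $x\le\delta$ or $y\le\eta$, and otherwise follows from $x_0y_0\ge(x-\delta)(y-\eta)$. We apply it first to $\rho\le\alpha+\sigma'$ and $\rho'\le\alpha'+\sigma$. We then apply it to $\alpha\le d'+t'$ and $\alpha'\le d+t$, which hold by (20) and its symmetric version. Together with $(m'-\rho)(m-\rho')\ge0$, this gives

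$$\begin{aligned}\rho m+\rho'm'&\le mm'+\rho\rho'\\&\le mm'+\alpha\alpha'+\rho\sigma+\rho'\sigma'\\&\le mm'+dd'+\alpha t+\alpha't'+\rho\sigma+\rho'\sigma'.\end{aligned}$$

Hence the right-hand sides of (21) and (22) sum to at most $(m+d)(m'+d')+\sigma+\sigma'=CC'+\sigma+\sigma'$. □

### 3.4. The worst-case ratio

**Proposition 1.** $r(U_3)=\frac49$.

**Proof.** Lemma 10 contradicts (15), so the set $S$ does not exist. Hence $U_3(I)\le\frac94\,OPT(I)$ for every instance $I$.

The following instance attains the ratio.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $w_j$ | 0.75 | 0.51 | 0.50 | 0.26 | 0.26 |
| $h_j$ | 0.34 | 0.34 | 0.34 | 0.67 | 0.67 |
| $p_j$ | 3 | 1 | 1 | 2 | 2 |

With all items selected, the left-hand sides of (3), (4) and (5) are 0.9468, 0.68 and 0.52. Thus $U_3(I)=9$.

Item 1 cannot be packed with item 4 or item 5. The set $\{1,2,3\}$ is infeasible, since its items must be stacked and their heights sum to 1.02. Items 4 and 5 cannot both be packed with item 2 or item 3, since the three items would have to lie side by side. So every feasible set is contained in one of $\{1,2\}$, $\{1,3\}$, $\{4,5\}$, $\{2,3,4\}$ and $\{2,3,5\}$. Each of these has profit 4, and $\{4,5\}$ is feasible, so $OPT(I)=4$. □

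Neither (4) nor (5) can be dropped. Five unit-profit items of size $0.34\times0.51$ satisfy (3) and (4), and only two of them fit, which gives ratio 2/5. The transposed instance does the same for (3) and (5).

## 4. Limits of dual feasible functions

Let $U_{f,g}$ be the maximum of (2) subject to (6) and the single constraint (1). Let $U_{\mathrm{all}}$ be the maximum when (1) is imposed for all pairs of dual feasible functions at once.

**Proposition 2.** (i) *$r(U_{f,g})\le\frac13$ for every pair $f,g$ of dual feasible functions that does not depend on the instance.*

(ii) *$\frac49\le r(U_{\mathrm{all}})\le\frac12$.*

**Proof.** (i) Replacing $f(\xi)$ by $\sup_{\xi'\le\xi}f(\xi')$ preserves dual feasibility and does not increase the bound. So we may assume that $f$ and $g$ are nondecreasing. If one of them vanishes at a positive point, many copies of an item with coefficient zero in (1) show that the ratio is 0.

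Otherwise, choose continuity points $\xi,\eta\in(0,1/2)$ of $f$ and $g$, respectively. Take three unit-profit items of sizes

$$(1-\xi)\times(1-\eta),\qquad(\xi+\varepsilon)\times(1-\eta),\qquad(1-\xi)\times(\eta+\varepsilon).$$

No two of them fit together. Since $f(1-\xi)\le1-f(\xi)$ and $g(1-\eta)\le1-g(\eta)$, the sum of their coefficients in (1) tends, as $\varepsilon\to0$, to at most $1-f(\xi)g(\eta)<1$. For small $\varepsilon>0$ we thus have $U_{f,g}(I)=3$ and $OPT(I)=1$.

(ii) The lower bound follows from $U_{\mathrm{all}}\le U_3$ and Proposition 1. For the upper bound, take two unit-profit items of sizes $1\times\frac12$ and $\frac12\times1$. They do not fit together, yet they satisfy every constraint (1), because $f(1/2)\le1/2$ and $g(1/2)\le1/2$. □

## 5. Concluding remarks

Two fixed inequalities raise the worst-case ratio of the area bound from 1/3 to 4/9. By Proposition 2, all further inequalities (1) can add at most 1/18. We do not know whether $r(U_{\mathrm{all}})=1/2$. This would follow if every set satisfying all inequalities (1) could be packed into two knapsacks. The example in Proposition 1 shows that (3)–(5) alone do not guarantee this.

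For a single pair $f,g$ chosen according to the instance, as proposed in [1], Proposition 2(ii) limits the ratio to 1/2. Its exact value is still to be determined.

## References

[1] A. Caprara, M. Monaci, On the two-dimensional Knapsack Problem, Oper. Res. Lett. 32 (2004) 5–14.

[2] A. Caprara, M. Monaci, Bidimensional packing by bilinear programming, Math. Programming 118 (2009) 75–108.

[3] S.P. Fekete, J. Schepers, A general framework for bounds for higher-dimensional orthogonal packing problems, Math. Methods Oper. Res. 60 (2004) 311–329.

[4] S.P. Fekete, J. Schepers, J.C. van der Veen, An exact algorithm for higher-dimensional orthogonal packing, Oper. Res. 55 (2007) 569–587.

[5] A.M. Frieze, M.R.B. Clarke, Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses, European J. Oper. Res. 15 (1984) 100–109.

[6] W. Gálvez, F. Grandoni, S. Heydrich, S. Ingala, A. Khan, A. Wiese, Approximating geometric knapsack via L-packings, arXiv:1711.07710, 2017.

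[7] R. Harren, R. van Stee, An absolute 2-approximation algorithm for two-dimensional bin packing, arXiv:0903.2265, 2009.

[8] M. Iori, V.L. de Lima, S. Martello, F.K. Miyazawa, M. Monaci, Exact solution techniques for two-dimensional cutting and packing, arXiv:2004.12619, 2020.

[9] K. Jansen, L. Prädel, U.M. Schwarz, A 2-approximation for 2D bin packing, Technical Report 0904, Institut für Informatik, Universität Kiel, 2009.

[10] K. Jansen, G. Zhang, Maximizing the total profit of rectangles packed into a rectangle, Algorithmica 47 (2007) 323–342.

[11] D. Kar, A. Khan, A. Wiese, Approximation schemes and structural barriers for the two-dimensional knapsack problem with rotations, arXiv:2603.23970, 2026.

[12] S. Martello, D. Vigo, Exact solution of the two-dimensional finite bin packing problem, Manage. Sci. 44 (1998) 388–399.

[13] A. Steinberg, A strip-packing algorithm with absolute performance bound 2, SIAM J. Comput. 26 (1997) 401–409.
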